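# The Exact Price of Confidence in Heavy-Tailed Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a mean is known to lie in a set $K\subseteq\mathbb R^d$, and that $n_K(y)$ Gaussian samples of covariance $\sigma^2I$ suffice to estimate it with mean squared error $y$. We determine how much confidence this learning curve guarantees when the data is only assumed to have covariance at most $\sigma^2I$. For every star-shaped $K$ and $\epsilon=o(\sigma)$, there is an estimator using $(1+o(1))n$ samples whose error exceeds $\epsilon$ with probability at most
$$3\exp\Big(-\frac1{2\sigma^2}\int_0^{\epsilon^2}\big(\sqrt n-\sqrt{n_K(y)}\big)_+^2\,dy\Big).$$
For every learning curve the exponent is optimal to within a $1+o(1)$ factor, even for Gaussian data. The same method gives the minimax error for $k$-sparse means, $(1+o(1))\sigma\big(\sqrt{2k\log(d/k)}+\sqrt{2\log(1/\delta)}\big)/\sqrt n$, whatever the ratio between the two terms. We also show that, for a Euclidean ball, the best exponent under heavy tails can be an arbitrarily small fraction of the best Gaussian exponent.

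**Keywords and phrases** High-dimensional mean estimation, heavy tails, error exponents

## 1 Introduction

Mean estimation is unusual among statistical problems in that its sample complexity can be studied to within a $1+o(1)$ factor under no assumption beyond finite variance. In one dimension the answer is known [2, 10]. In high dimensions, Lee and Valiant [11] obtained such a result when the effective dimension is $\omega(\log^2\frac1\delta)$. Their guiding observation is that the error of a high-dimensional average lies near a thin spherical shell. As a result, the root mean squared error for Gaussian data can also be achieved for heavy-tailed data, with very high probability.

That argument is about averages. When the mean is sparse, low-rank or otherwise structured, the best estimators are far from averages, and they may fail abruptly as the noise grows. It is then unclear whether a thin shell exists, and how thin it is. More generally, we may ask: *given only how accurately a mean can be estimated on average from Gaussian data, exactly how confidently can it be estimated from heavy-tailed data?*

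We answer this question with one formula, which covers every dimension and every ratio of dimension to $\log\frac1\delta$. A shell always exists, but it can be thicker than that of the sample mean. The worst-case probability of a relative excess $\gamma$ has exponent about $\gamma^3d_{\text{eff}}/3$, where the Gaussian sample mean has $\gamma^2d_{\text{eff}}$.

### 1.1 The Model and Main Results

We observe i.i.d. samples from a distribution $D$ on $\mathbb R^d$ with mean $\mu\in K$ and covariance $\Sigma\preceq\sigma^2I$. The set $K$ and the bound $\sigma$ are known, and estimators may be randomized. We want $\mathbb P(\|\hat\mu-\mu\|>\epsilon)\le\delta$ in the Euclidean norm.

A set is *star-shaped* if it contains the segment from some fixed center to each of its points. Examples include convex sets, sparse vectors and low-rank matrices. Our benchmark is the Gaussian minimax risk, and its inverse, the *learning curve*:
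$$R_K(t)=\inf_f\sup_{\mu\in K}\ \mathbb E_{Y\sim\mathcal N(\mu,\sigma^2I/t)}\|f(Y)-\mu\|^2,\qquad n_K(y)=\inf\{t>0:R_K(t)\le y\}.$$
Define
$$\mathcal I_K(n,\epsilon)=\frac1{2\sigma^2}\int_0^{\epsilon^2}\big(\sqrt n-\sqrt{n_K(y)}\big)_+^2\,dy .$$

▶ **Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n>0$ and $0<\epsilon\le\sigma$, and let $K$ be star-shaped or have diameter at most $\sqrt{\epsilon\sigma}$. There is an estimator using at most $(1+C\epsilon/\sigma)n$ samples such that, for every distribution with mean $\mu\in K$ and covariance at most $\sigma^2I$,*
$$\mathbb P(\|\hat\mu-\mu\|>\epsilon)\le3e^{-\mathcal I_K(n,\epsilon)}.$$

The exponent cannot be improved for any shape of learning curve.

▶ **Theorem 2.** *Let $g:(0,1]\to(0,\infty)$ be nonincreasing and let $\eta\in(0,1)$. Whenever $n\epsilon^2/\sigma^2$ is large enough in terms of $g$ and $\eta$, there is a set $K$ of diameter at most $3\epsilon$, in some dimension, such that:*

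- *$n_K(y\epsilon^2)\le n\,g(y)$ for all $y\in[\eta,1]$;*
- *every estimator given $n$ samples from $\mathcal N(\mu,\sigma^2I)$ has, for some $\mu\in K$,*
$$\mathbb P(\|\hat\mu-\mu\|>\epsilon)\ge\exp\Big(-\frac{n\epsilon^2}{2\sigma^2}\Big(\int_0^1\big(1-\sqrt{g(y)}\big)_+^2dy+\eta\Big)\Big).$$

*If $y\,g(y)$ is also nonincreasing, then $K$ can be taken star-shaped.*

The extra condition is one that the learning curve of every star-shaped set satisfies (Section 3). So for $\epsilon=o(\sigma)$ the two theorems match, both for star-shaped sets and for sets of small diameter.

If only the risk at the actual sample size is known, we obtain a thin-shell statement.

▶ **Corollary 3.** *Let $K$ be star-shaped with $R_K(n)\le\sigma^2d_{\text{eff}}/n$. Let $\gamma>0$ and $\epsilon=(1+\gamma)\sigma\sqrt{d_{\text{eff}}/n}\le\sigma$. Then $(1+C\epsilon/\sigma)n$ samples suffice for*
$$\mathbb P(\|\hat\mu-\mu\|>\epsilon)\le3\exp\Big(-d_{\text{eff}}\Big(\frac{\gamma^2}2-\gamma+\log(1+\gamma)\Big)\Big).$$

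Suppose $d_{\text{eff}}+\log\frac1\delta=o(n)$. The error is then at most $(1+o(1))\sigma\sqrt{d_{\text{eff}}/n}$ when $d_{\text{eff}}\gg\log\frac3\delta$, and at most $(1+o(1))\sigma\sqrt{2\log\frac3\delta/n}$ when $d_{\text{eff}}\ll\log\frac3\delta$.

Theorem 2 with $g(y)=1/((1+\gamma)^2y)$ shows that the exponent is optimal for every $\gamma$. For small $\gamma$ it is about $\gamma^3d_{\text{eff}}/3$. Hence no bound of the familiar form $\sqrt{R_K(n)}+O\big(\sigma\sqrt{\log\frac1\delta/n}\big)$ holds for all star-shaped sets, even for Gaussian data.

For sparse means, the method gives the exact answer throughout the transition between the two regimes.

▶ **Theorem 4.** *Let $K$ be the set of vectors in $\mathbb R^d$ with at most $k$ nonzero coordinates. Suppose $d/k\to\infty$, $\delta\le\frac12$, and $k\log\frac dk+\log\frac1\delta=o(n)$. The smallest error that can be guaranteed with probability $1-\delta$ from $n$ samples is*
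$$(1+o(1))\,\sigma\,\frac{\sqrt{2k\log(d/k)}+\sqrt{2\log(1/\delta)}}{\sqrt n}.$$

One might guess that every $K$ has the same optimal exponent for heavy-tailed and Gaussian data. Proposition 10 shows that this fails by an unbounded factor for Euclidean balls.

**What is not proved.** Our estimator comes from a minimax argument, and we make no claim about running time. It needs a known isotropic bound on the covariance, whereas the linear-time estimator of [11] adapts to an unknown $\Sigma$. Theorem 2 is optimality among sets with a given learning curve, and particular sets can be easier. In particular, we do not determine the exact error for $K=\mathbb R^d$ when $d=\Theta(\log\frac1\delta)$.

### 1.2 Our Approach: an Exponential Moment Bound from Gaussian Risks

From now on we rescale so that $\sigma=1$. For a prior $\pi$ on $\mu$, let $M_\pi(t)$ be the minimum mean squared error of estimating $\mu$ from $\mathcal N(\mu,I/t)$. A *Poisson sample of rate $N$* consists of a $\mathrm{Poisson}(N)$ number of independent draws. All our upper bounds come from the following inequality.

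▶ **Theorem 5.** *Let $0<\lambda<N/2$ and $t(u)=(\sqrt N-\sqrt{2u})^2$. Let $K\subseteq\mathbb R^d$ be any set, and let $\Lambda:K\to\mathbb R$ satisfy*
$$\int_0^\lambda M_\pi(t(u))\,du\le\mathbb E_\pi\Lambda(\mu)\tag{1}$$
*for every finitely supported prior $\pi$ on $K$. For any $v>v_0>0$, there is an estimator based on a Poisson sample of rate $vN$ such that, for every distribution with mean $\mu\in K$ and $\mathbb E[xx^\top]\preceq v_0I$,*
$$\mathbb E\,e^{\lambda\|\hat\mu-\mu\|^2}\le e^{\Lambda(\mu)}.$$

Any family of Gaussian estimators, with risks $r_t(\mu)$, gives an admissible choice $\Lambda(\mu)=\int_0^\lambda r_{t(u)}(\mu)\,du$.

The idea of the proof is as follows. By duality, an event of probability $e^{-L}$ acts as an adversary who may distort the law of the sample by $L$ in relative entropy. Reveal the distorted sample gradually. For each level $y$, track how many additional Gaussian samples would bring the posterior error down to $y$. This number starts at no more than $n_K(y)$, and without distortion each sample lowers it by at least one.

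We show that slowing this descent to speed $a^2$ costs the adversary $\frac12(1-a)^2\,dy$ per sample, and that *the costs of different levels add*. To keep the squared error above $\epsilon^2$, the adversary must slow every level $y\le\epsilon^2$ to speed $n_K(y)/n$. The total cost is $\mathcal I_K(n,\epsilon)$.

The main difficulty is to prove additivity, with the exact constant, from second moments alone. Lemma 11 does this with a martingale version of Catoni's quadratic $1-a+a^2/2$.

## 2 Related Work

In one dimension, Catoni [2] obtained the Gaussian constant with known variance, and Lee and Valiant [10] obtained it with unknown variance. Van Parys and Zwart [19] found the exact exponent $\frac n2\log(1+\epsilon^2/\sigma^2)$ for fixed $\epsilon$. Their result shows that some sample overhead in Theorem 1 is necessary unless $\epsilon=o(\sigma)$.

In high dimensions, Lugosi and Mendelson [12] obtained the Gaussian error up to a constant factor. Lee and Valiant [11] obtained the constant $1$ in very high dimensions. For $\log\frac1\delta\gg d$, Gupta, Hopkins and Price [8] improved on the loss $\sqrt{2d/(d+1)}$ given by Jung's theorem by a small constant factor, in the same model as ours.

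For star-shaped constraints, the minimax mean squared error is known up to constant factors, both for sub-Gaussian noise [16] and for bounded covariance [15]. Our preliminary estimate uses the same tournament idea as those works, which goes back to Le Cam [9] and Birgé [1]. The constant $2k\log(d/k)$ for the Gaussian mean squared error of sparse vectors is classical [3]. General lower bounds on minimax quantiles are developed in [5, 13].

The closest precedents for our formula are in coding theory. For a constant learning curve, it has the form of the high-rate error exponent of orthogonal signals in Gaussian noise [7]. Our matching examples are products of such signal sets. Tillich and Zémor [18] proved sharp thresholds for exact decoding on the Gaussian channel. We are not aware of a version of Theorem 1 in the literature even for Gaussian data.

The proof uses the filtering equation [6], also known as stochastic localization [4]. Comparing the effect of more data with that of an auxiliary Gaussian channel is in the spirit of the Hamilton–Jacobi approach to inference [14].

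## 3 The Estimator

Theorem 5 assumes a bound on the uncentered second moment. As in [11], we therefore first recenter the data using a small part of the sample. The following is proved in Section 6.

▶ **Proposition 6.** *Let $\epsilon\le1$ and $n\epsilon^2\ge1$. Suppose that $K$ is star-shaped with $R_K(n)\le\epsilon^2$, or has diameter at most $\sqrt\epsilon$. From $O(\epsilon n)$ samples one can choose a point $z$, in a fixed countable set, with $\mathbb P(\|z-\mu\|>30\sqrt\epsilon)\le e^{-n\epsilon^2}$.*

**Algorithm 1** The estimator.

Inputs: $K,n,\epsilon$ as in Proposition 6, and $\lambda,\Lambda$ satisfying (1) with $N=n$.

1. Compute the preliminary estimate $z$.
2. Let $v=1+901\epsilon$ and draw $m\sim\mathrm{Poisson}(vn)$. If $m>(v+44\epsilon)n$, return $z$.
3. Take $m$ fresh samples and subtract $z$ from each. Apply the estimator of Theorem 5 for the set $K-z$, the function $\Lambda(\cdot+z)$ and $v_0=1+900\epsilon$. Add $z$ to the result.

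▶ **Proposition 7.** *Algorithm 1 uses at most $(1+C\epsilon)n$ samples, and for every $r>0$,*
$$\mathbb P(\|\hat\mu-\mu\|>r)\le e^{\Lambda(\mu)-\lambda r^2}+2e^{-n\epsilon^2}.$$

**Proof.** Step 1 fails with probability at most $e^{-n\epsilon^2}$. So does Step 2, by the bound $\mathbb P(\mathrm{Poisson}(a)>a+x)\le e^{-x^2/(2(a+x))}$. If $\|z-\mu\|\le30\sqrt\epsilon$, the recentered samples have second moment $\Sigma+(\mu-z)(\mu-z)^\top\preceq v_0I$. Condition (1) is translation invariant, so Theorem 5 and Markov's inequality give the first term. ◀

**Proof of Theorem 1.** Write $\mathcal I=\mathcal I_K(n,\epsilon)=\int_0^{\epsilon^2}\ell(y)\,dy$, where $\ell(y)=\frac12(\sqrt n-\sqrt{n_K(y)})_+^2$ is nondecreasing and at most $n/2$. We may assume $\mathcal I>\log3$. Then $n\epsilon^2\ge2\mathcal I>1$. Also $n_K(\epsilon^2)<n$, so $R_K(n)\le\epsilon^2$.

For $0<\lambda<\ell(\epsilon^2)$, the constant $\Lambda=\int_0^\lambda R_K(t(u))\,du$ satisfies (1). If $R_K(t(u))>y$, then $t(u)\le n_K(y)$, and so $u\ge\ell(y)$. Therefore
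$$\Lambda\le\int_0^\infty(\lambda-\ell(y))_+\,dy=\int_0^{\epsilon^2}(\lambda-\ell(y))_+\,dy .$$
It follows that $\lambda\epsilon^2-\Lambda\ge\int_0^{\epsilon^2}\min(\lambda,\ell(y))\,dy$, which is at least $\mathcal I-\log2$ when $\lambda$ is close enough to $\ell(\epsilon^2)$. By Proposition 7, the failure probability is at most $2e^{-\mathcal I}+2e^{-2\mathcal I}\le3e^{-\mathcal I}$. ◀

**Proof of Corollary 3.** Place the center of $K$ at the origin. For $c\in(0,1]$ we have $cK\subseteq K$, so
$$R_K(t/c^2)\ge R_{cK}(t/c^2)=c^2R_K(t).$$
Thus $tR_K(t)$ is nondecreasing and $y\,n_K(y)$ is nonincreasing. In particular, $n_K(y)\le d_{\text{eff}}/y$ for $y\ge d_{\text{eff}}/n$. Substituting $y=z^2d_{\text{eff}}/n$ gives
$$\mathcal I_K(n,\epsilon)\ge d_{\text{eff}}\int_1^{1+\gamma}\frac{(z-1)^2}{z}\,dz,$$
which is the stated exponent. ◀

## 4 Sparse Means at Every Confidence Level

The hardest sparse vector changes with the sample size, so the minimax curve $R_K$ loses information here. We instead use the risk of hard thresholding at each individual $\mu$.

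▶ **Lemma 8.** *Let $\zeta\in(0,1)$, $1\le k<d$ and $\tau=\sqrt{2\log(d/k)}$. Given $Y\sim\mathcal N(\mu,I/t)$, set to zero all coordinates with $|Y_j|\le\tau/\sqrt t$. If $\mu$ is $k$-sparse, the mean squared error is at most*
$$\sum_j\mu_j^2\,\mathbb 1\big[t\mu_j^2\le(1+\zeta)^2\tau^2\big]+\frac{k(\tau+6/\zeta^2)}t .$$

**Proof.** Rescale to $t=1$. A zero coordinate contributes at most $(1+\tau)e^{-\tau^2/2}=(1+\tau)k/d$. A nonzero coordinate contributes at most $1+\mu_j^2\,\mathbb P(|Y_j|\le\tau)$. If $|\mu_j|>(1+\zeta)\tau$, Chebyshev's inequality bounds the second term by $\mu_j^2/(|\mu_j|-\tau)^2\le4/\zeta^2$. ◀

**Proof of the upper bound in Theorem 4.** Fix $\zeta\in(0,\frac12)$, put $\tau'=(1+\zeta)\tau$, and write $\lambda=\kappa^2n/2$ with $\kappa\in(0,1)$. We integrate the bound of Lemma 8 along $t=t(u)$. With $x=\sqrt n|\mu_j|$, the $j$th summand integrates to
$$\tfrac12\big(\kappa^2x^2-(x-\tau')_+^2\big)_+\le\frac{\kappa^2\tau'^2}{2(1-\kappa^2)}.$$
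Since $t(u)\ge(1-\kappa)^2n$, condition (1) holds with
$$\Lambda=\frac{\kappa^2}2\Big(\frac{k\tau'^2}{1-\kappa^2}+\frac{k(\tau+6/\zeta^2)}{(1-\kappa)^2}\Big).$$

Run Algorithm 1 with $n\epsilon^2$ equal to a large constant multiple of $k\tau^2+\log\frac1\delta$. Then $\epsilon=o(1)$, $R_K(n)\le\epsilon^2$ by Lemma 8, and $2e^{-n\epsilon^2}\le\delta/2$. By Proposition 7, $(1+o(1))n$ samples give, with probability at least $1-\delta$,
$$n\|\hat\mu-\mu\|^2\le\frac{k\tau'^2}{1-\kappa^2}+\frac{2\log(2/\delta)}{\kappa^2}+\frac{k(\tau+6/\zeta^2)}{(1-\kappa)^2}.$$

Let $a=\sqrt k\,\tau'$ and $b=\sqrt{2\log(2/\delta)}$, and choose $\kappa^2=\zeta+(1-2\zeta)\frac b{a+b}$. The first two terms sum to at most $(a+b)^2/(1-2\zeta)$. Since $\tau\to\infty$, the third term and the additive $\log 2$ are both $o(k\tau^2)$. To finish, replace $n$ by $(1-o(1))n$ and let $\zeta\to0$. ◀

## 5 Minimax Lower Bounds

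Both matching lower bounds use products of single-spike problems. We shrink each spike until it cannot be located, and pay for this change of measure.

▶ **Lemma 9.** *For each $\zeta\in(0,1)$ there is $d_0$ such that the following holds for all $k$, $n$, $\rho>0$ and $d_1,\dots,d_k\ge d_0$. Let $\mu=(\rho e_{W_1},\dots,\rho e_{W_k})$, where the $W_i$ are independent and uniform on $\{1,\dots,d_i\}$. Put*
$$\tau_i=\sqrt{2\log d_i},\qquad L=\tfrac12\sum_i\big(\sqrt n\rho-(1-\zeta)\tau_i\big)_+^2 .$$
*Every estimator given $n$ samples from $\mathcal N(\mu,I)$ satisfies*
$$\mathbb P\big(\|\hat\mu-\mu\|^2>(1-\zeta)k\rho^2\big)\ge e^{-(1+\zeta)L-\zeta/2}.$$

**Proof.** Call this event $A$. Let $\mathbb Q$ be the joint law in which $\mu$ is unchanged, but the mean of the data has height $\min(\rho,(1-\zeta)\tau_i/\sqrt n)$ in block $i$. Then $D_{\mathrm{KL}}(\mathbb Q\|\mathbb P)=L$.

Under $\mathbb Q$, the $W_i$ are independent given the data. Let $h_i$ be the largest posterior probability of a value of $W_i$. Its expectation is the probability that the spike is the largest coordinate of the sample mean in block $i$. The maximum of $d_i-1$ standard Gaussians is $(1-o(1))\tau_i$ in probability, so $\mathbb E_{\mathbb Q}h_i\to0$ uniformly as $d_0\to\infty$.

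Let $e$ be a unit vector parallel to $\hat\mu$. Then $\|\hat\mu-\mu\|^2\ge k\rho^2-\langle e,\mu\rangle^2$. The squared posterior mean and the posterior variance of $\langle e,\mu\rangle$ are each at most $\rho^2\sum_ih_i$. Markov's inequality therefore gives $\mathbb Q(A)\to1$ uniformly.

By data processing, $L\ge\mathbb Q(A)\log\frac1{\mathbb P(A)}-H_2(\mathbb Q(A))$, where $H_2$ is the binary entropy. The claim follows. ◀

**Proof of the lower bound in Theorem 4.** Use $k$ blocks of size $\lfloor d/k\rfloor$, and set
$$\sqrt n\rho=(1-\zeta)\Big(\tau_1+\sqrt{\tfrac2k\log\tfrac1\delta}\Big).$$
Then $L=(1-\zeta)^2\log\frac1\delta$. Since $\delta\le\frac12$, the probability in Lemma 9 exceeds $\delta$. Let $\zeta\to0$. ◀

**Proof of Theorem 2.** Extend $g$ by $g(y)=g(1)/y$ for $y>1$. Fix a large integer $k\ge1/\eta$ and a small $\zeta\le1/(k+1)$. Take $k+1$ blocks, with $\rho^2=\epsilon^2/k$ and
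$$d_i=\Big\lfloor\exp\Big(\frac{n\rho^2\,g((i+1)/k)}{2(1+\zeta)^2}\Big)\Big\rfloor .$$
Let $K$ consist of the vectors $c\,(\rho e_{w_1},\dots,\rho e_{w_{k+1}})$. Here $c=1$ in the general case, and $c$ ranges over $[0,1]$ in the star-shaped case. The diameter is at most $3\epsilon$, and all $d_i\to\infty$ as $n\epsilon^2\to\infty$.

*The learning curve.* Let $y\in[\eta,1]$ and $t>g(y)$. Apply Lemma 8 in each block, with sparsity one and sample size $nt$. The risk is at most
$$\frac{c^2\epsilon^2}k\,\#\{i:\ tc^2\le g((i+1)/k)\}+o(\epsilon^2),$$
uniformly in $c$, $y$ and $t$.

If $c^2<\eta/4$, the first term is at most $\eta\epsilon^2/2$. Otherwise, note that $z\ge y/c^2$ implies $g(z)\le c^2g(y)<c^2t$. This uses monotonicity of $g$ when $c=1$, and of $z\,g(z)$ in the star-shaped case. So the count is at most $yk/c^2-1$, and the first term is at most $(y-\eta/(4k))\epsilon^2$. In both cases the risk is at most $y\epsilon^2$ once $n\epsilon^2$ is large. Hence $n_K(y\epsilon^2)\le n\,g(y)$.

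*The failure probability.* We have $(1-\zeta)(k+1)\rho^2\ge\epsilon^2$. Lemma 9 applies with
$$L=\frac{n\epsilon^2}{2k}\sum_{i=1}^{k+1}\Big(1-\frac{1-\zeta}{1+\zeta}\sqrt{g((i+1)/k)}+o(1)\Big)_+^2 .$$
The function $(1-\sqrt g)_+^2$ is bounded and monotone, so its Riemann sums converge. Taking $k$ large and $\zeta$ small proves the claim. ◀

We now show that the optimal Gaussian exponent of an individual set need not survive heavy tails.

▶ **Proposition 10.** *For every $\eta>0$ there is a sequence of problems, with $K$ a Euclidean ball of radius $\rho\to0$, $n\rho^2\to\infty$ and $\epsilon<\rho$, such that:*

- *for $n$ samples from $\mathcal N(\mu,I)$, error $\epsilon$ is achievable with failure probability at most $2e^{-n\rho^2/8}$;*
- *for $n$ samples with covariance at most $I$, every estimator has worst-case failure probability at least $e^{-\eta n\rho^2}$.*

**Proof.** Fix a small $\alpha\le\frac12$ with $1/\alpha$ an integer. Let $d\to\infty$ through multiples of $\alpha^{-3}$, and put $n=d^3$, $k=\alpha^2d$ and $l=\alpha^3d$.

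Choose uniform signs $s\in\{\pm1\}^d$ and a uniform $l$-subset $U$ of the coordinates. Let $D$ have:

- mass $\alpha^2/n$ at $\frac{\sqrt n}{2\alpha}s_je_j$ for every $j$;
- mass $1/n$ at $-\frac{\sqrt n}2s_je_j$ for every $j\in U$;
- its remaining mass at $0$.

Its second moment is at most $I/2$, and $\mu_j=s_j(\alpha-\mathbb 1[j\in U])/(2\sqrt n)$. The norm $\rho=\|\mu\|$ does not depend on $(s,U)$, and $k\le4n\rho^2\le2k$. Let $K$ be the ball of radius $\rho$ about the origin, and set $\epsilon^2=(1-\alpha^2/64)\rho^2$.

*Gaussian data.* Write the sample mean as $\mu+\xi/\sqrt n$. Except with probability $e^{-n\rho^2/8}+e^{-d/2}$, we have $-\langle\mu,\xi\rangle/\sqrt n\le\rho^2/2$ and $\|\xi\|^2/n\le4d/n\le16\rho^2/\alpha^2$. Multiplying the sample mean by $c=\alpha^2/32$ then gives squared error at most $(1-c+16c^2/\alpha^2)\rho^2=\epsilon^2$.

*Heavy-tailed data.* Let $A$ be the event that, for some $k$-set $T\supseteq U$, the nonzero samples are exactly one copy of $\frac{\sqrt n}{2\alpha}s_je_j$ for each $j\in T$. Given $A$ and the sample, $U$ is a uniform $l$-subset of $T$, and the signs outside $T$ are uniform. Since $l/k=\alpha$, the conditional mean of $\mu$ is zero.

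Every estimate thus has conditional mean squared error at least $\rho^2$. After projecting it onto $K$, its squared error is at most $4\rho^2$. So its error exceeds $\epsilon$ with conditional probability at least $\alpha^2/256$.

It remains to bound
$$\mathbb P(A)=\binom{d-l}{k-l}\frac{n!}{(n-k)!}\Big(\frac{\alpha^2}n\Big)^k\Big(1-\frac{k+l}n\Big)^{n-k}=\binom{d-l}{k-l}\alpha^{2k}e^{-k-l+o(1)} .$$
We have $\binom{d-l}{k-l}=\binom dk\binom kl/\binom dl\ge\binom dk(\alpha^2/e)^l$. Since $k$ is the mode of $\mathrm{Bin}(d,\alpha^2)$, we also have $\binom dk\alpha^{2k}\ge e^{k-\alpha^2k}/(d+1)$. Hence
$$\log\frac1{\mathbb P(A)}\le l\big(3+2\log\tfrac1\alpha\big)+o(d)\le\Big(4\alpha\big(3+2\log\tfrac1\alpha\big)+o(1)\Big)n\rho^2 .$$
Choose $\alpha$ small enough. ◀

## 6 Analysis of the Preliminary Estimate

**Proof of Proposition 6.** If $K$ has diameter at most $\sqrt\epsilon$, return any fixed point of $K$. Otherwise $K$ is star-shaped with $R_K(n)\le\epsilon^2$. Put $H=100n\epsilon^2$.

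*Packing numbers.* Let $u\ge6\epsilon$, and suppose that $m$ points of $K$ lie in a ball of radius $2u$ at pairwise distances greater than $u$. By shrinking toward the center of $K$, we may assume $u=6\epsilon$. A Gaussian estimator of risk at most $2\epsilon^2$ identifies each point with probability at least $7/9$. Fano's inequality gives $\frac79\log m\le\log2+72n\epsilon^2$, so $m\le e^H$.

Let $r=6\sqrt\epsilon\ge6\epsilon$, and let $S$ be a maximal subset of $K$ with pairwise distances greater than $r$. For $u\ge r$, the part of $K$ in a ball of radius $2u$ is covered by at most $e^H$ balls of radius $u$. By induction, a ball of radius $2^jr$ contains at most $e^{jH}$ points of $S$, for every $j\ge1$.

*The tournament.* Form $k=\lceil5H\rceil$ blocks of $b=\lceil64/r^2\rceil$ samples each, so $kb=O(\epsilon n)$. Say that $z$ *beats* $z'$ if more than half of the block means are strictly closer to $z$. Return the first $z\in S$ that beats every $z'\in S$ with $\|z-z'\|>4r$. If there is none, return any point of $S$.

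Take $z^*\in S$ within distance $r$ of $\mu$. Suppose that $u=\|z'-z^*\|$ lies in $(2^jr,2^{j+1}r]$ with $j\ge2$. A block mean that is at least as close to $z'$ as to $z^*$ deviates from $\mu$ by at least $u/4$ in a fixed direction. This has probability at most $16/(bu^2)\le4^{-j-1}$. So $z^*$ fails to beat $z'$ with probability at most $2^k(4^{-j-1})^{k/2}=2^{-jk}$.

The union bound over $z'$ is $\sum_{j\ge2}e^{(j+1)H}2^{-jk}\le e^{-H}$. Outside this event, $z^*$ qualifies, and every qualifying point is within $4r$ of it. Thus $\|z-\mu\|\le5r$. ◀

## 7 Proof of Theorem 5

We first bound the posterior error under a distorted sampling law (Lemmas 11 and 12), and then apply duality.

Fix a countable subset of $\mathbb R^d$, and let $\Omega$ be the countable set of its finite multisets. Write $\Pi_D^N$ for the law on $\Omega$ of a Poisson sample of rate $N$ from $D$.

Let $W$ be a random variable with finitely many values. To each value $w$ attach a distribution $D_w$ on the countable set, with mean $\mu_w$ and second moment at most $I$. Write $\mu=\mu_W$, so that $\|\mu\|\le1$, and let $\pi$ be the law of $\mu$. Given $W=w$, let $X\in\Omega$ have an arbitrary law $Q_w$ whose density with respect to $\Pi_{D_w}^N$ lies in $[1/B,B]$, for some finite $B$. Put
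$$L=\mathbb E\,D_{\mathrm{KL}}(Q_W\|\Pi_{D_W}^N),\qquad \mathcal E=\mathbb E\|\mu-\mathbb E[\mu\mid X]\|^2 .$$

**Revealing the sample gradually.** Assign each point of $X$ independently and uniformly to one of $J$ pieces $X_1,\dots,X_J$. Let $\Delta=N/J$ and $\Delta'=\Delta/(1+\Delta)$. Under the undistorted law, the pieces would be independent with law $p_w=\Pi_{D_w}^\Delta$. The assignment does not change the likelihood ratio. By the chain rule, $L=\sum_jL_j$, where
$$L_j=\mathbb E\,D_{\mathrm{KL}}\big(\mathrm{Law}(X_j\mid W,X_{<j})\,\big\|\,p_W\big).$$

Let $Z_s=s\mu+\beta_s$, where $\beta$ is an independent standard Brownian motion in $\mathbb R^d$. Let $M_j(s)$ be the minimum mean squared error of $\mu$ given $X_1,\dots,X_j$ and $(Z_r)_{r\le s}$. It lies in $[0,1]$ and is nonincreasing in both $j$ and $s$. Moreover $M_0=M_\pi$ and $M_J(0)=\mathcal E$.

▶ **Lemma 11.** *For every $j$ and every bounded measurable $c:[0,N]\to[0,\infty)$,*
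$$2L_j+\int_0^Nc(s)\big(M_{j-1}(s)-M_j(s)\big)ds\ \ge\ \Delta'\int_0^N\frac{c(s)}{1+c(s)}\big(-M_{j-1}'(s)\big)ds .$$

**Proof.** Let $\mathcal F_s$ be generated by $X_{<j}$ and $(Z_r)_{r\le s}$. Put $m_s=\mathbb E[\mu\mid\mathcal F_s]$ and $\Gamma_s=\mathrm{Cov}(\mu\mid\mathcal F_s)$.

The filtering equation [6] states that $\tilde\beta_s=Z_s-\int_0^sm_r\,dr$ is an $\mathcal F_s$-Brownian motion, and that every bounded function $h$ of $(W,X_{<j})$ satisfies
$$d\,\mathbb E[h\mid\mathcal F_s]=\langle\mathrm{Cov}(h,\mu\mid\mathcal F_s),d\tilde\beta_s\rangle .$$
In particular $dm_s=\Gamma_s\,d\tilde\beta_s$, so $-M_{j-1}'(s)=\mathbb E\|\Gamma_s\|_F^2$.

For $x\in\Omega$ define
$$q(x)=\mathbb P(X_j=x\mid W,X_{<j}),\qquad q_s(x)=\mathbb E[q(x)\mid\mathcal F_s],\qquad b_s(x)=\mathbb E[\mu\mid\mathcal F_s,X_j=x]-m_s,$$
with $b_s(x)=0$ if $q_s(x)=0$. Bayes' rule gives $\mathrm{Cov}(q(x),\mu\mid\mathcal F_s)=q_s(x)b_s(x)$. Therefore
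$$dq_s(x)=q_s(x)\langle b_s(x),d\tilde\beta_s\rangle,\qquad M_{j-1}(s)-M_j(s)=\mathbb E\sum_xq_s(x)\|b_s(x)\|^2.\tag{2}$$

Let $T(x)$ be the sum of the points of $x$, divided by $1+\Delta$. The first two moments of a compound Poisson sum give, for every $w$,
$$\sum_xp_w(x)T(x)=\Delta'\mu_w,\qquad\sum_xp_w(x)T(x)T(x)^\top\preceq\Delta'I.\tag{3}$$

*The test function.* Set $\alpha_s=c(s)/(1+c(s))$ and $\theta_s=\int_0^s\alpha_r\,dm_r$. Fix $\eta>0$. For each $x$, let $a_s=\langle\theta_s,T(x)\rangle$ and
$$F_s(x)=\eta+\Big(1-\frac{a_s}2\Big)^2+\int_0^s\Big(\frac{\alpha_r}2-\frac{\alpha_r^2}4\Big)\|\Gamma_rT(x)\|^2\,dr .$$

*Its mean under $p_W$.* The part of $F_N$ that is quadratic in $T(x)$ is positive semidefinite, so (3) applies along every path. The Itô isometry gives
$$\mathbb E\langle\theta_N,\mu\rangle=\int_0^N\alpha_s\,\mathbb E\|\Gamma_s\|_F^2\,ds,\qquad\mathbb E\|\theta_N\|^2=\int_0^N\alpha_s^2\,\mathbb E\|\Gamma_s\|_F^2\,ds .$$
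The terms in $\alpha_s^2$ cancel, and we obtain
$$\mathbb E\sum_xp_W(x)\big(F_N(x)-1\big)\le\eta-\frac{\Delta'}2\int_0^N\alpha_s\,\mathbb E\|\Gamma_s\|_F^2\,ds.\tag{4}$$

*Its logarithm under $q$.* Fix $x$ and drop it from the notation. Let $\xi_s=-(1-a_s/2)\Gamma_sT/F_s$. By Itô's formula,
$$d\log F_s=\alpha_s\langle\xi_s,d\tilde\beta_s\rangle+\Big(\frac{\alpha_s\|\Gamma_sT\|^2}{2F_s}-\frac{\alpha_s^2}2\|\xi_s\|^2\Big)ds .$$
Since $F_s\ge(1-a_s/2)^2$, we have $\|\Gamma_sT\|^2/F_s\ge\|\xi_s\|^2$. By (2), the drift of $q_s\log F_s$ is therefore at least
$$q_s\Big(\frac{\alpha_s(1-\alpha_s)}2\|\xi_s\|^2+\alpha_s\langle\xi_s,b_s\rangle\Big)\ge-\frac{c(s)}2\,q_s\|b_s\|^2 .$$
The stochastic integrals are true martingales, because $q_s$, $b_s$ and $\xi_s$ are bounded and $\log F_s$ is bounded in $L^2$. Also $F_0\ge1$, and $F_N$ is $\mathcal F_N$-measurable. Hence
$$\mathbb E\big[q(x)\log F_N(x)\big]\ge-\frac12\int_0^Nc(s)\,\mathbb E\big[q_s(x)\|b_s(x)\|^2\big]ds.\tag{5}$$

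Finally, apply the elementary inequality
$$q\log F\le\big(q\log\tfrac qp-q+p\big)+p(F-1)$$
with $q=q(x)$, $p=p_W(x)$ and $F=F_N(x)$. Take expectations and sum over $x$. The terms in parentheses sum to $L_j$. Insert (2), (4) and (5), and let $\eta\to0$. ◀

We next sum over the pieces, choosing the weight $c$ according to the current error level.

▶ **Lemma 12.** *Let $s(y)$ be the length of $\{s\in[0,N]:M_\pi(s)>y\}$. Then*
$$L\ge\frac12\int_0^{\mathcal E}\big(\sqrt N-\sqrt{s(y)}\big)^2dy .$$

**Proof.** Given $W$ and $X_{<j}$, the piece $X_j$ is nonempty with probability at most $B^2\Delta$. A nonempty piece moves the posterior mean by at most $2$. An empty piece moves it by at most twice the conditional probability of a nonempty one. So for all $j$ and $s$,
$$0\le M_{j-1}(s)-M_j(s)\le8B^2\Delta.\tag{6}$$

Let $\varphi\ge0$ be a Lipschitz function on $[0,1]$ that vanishes on $[0,M_\pi(N)]$, and let $\Phi(y)=\int_0^y\varphi$. Apply Lemma 11 with $c(s)=\varphi(M_{j-1}(s))$. Since $M_{j-1}(0)\ge\mathcal E$ and $M_{j-1}(N)\le M_\pi(N)$, a change of variables shows that its right side is at least $\Delta'\int_0^{\mathcal E}\frac\varphi{1+\varphi}\,dy$.

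By (6), the integrals on the left side telescope up to a small error:
$$\sum_j\int_0^N\varphi(M_{j-1})(M_{j-1}-M_j)\,ds\le\int_0^N\Phi(M_\pi(s))\,ds+8B^2\Delta N\,\mathrm{Lip}(\varphi).$$
The first term on the right equals $\int_0^1\varphi(y)s(y)\,dy$. As $J\to\infty$ we have $\Delta\to0$ and $J\Delta'\to N$, so
$$2L\ge N\int_0^{\mathcal E}\frac{\varphi(y)}{1+\varphi(y)}\,dy-\int_0^1\varphi(y)s(y)\,dy .$$

By approximation in $L^1$, this holds for every bounded measurable $\varphi\ge0$ that vanishes below $M_\pi(N)$. For $\eta\in(0,N)$, put $\bar s(y)=\max(s(y),\eta)$ and take
$$\varphi(y)=\Big(\sqrt{N/\bar s(y)}-1\Big)\mathbb 1[y\le\mathcal E].$$
This vanishes below $M_\pi(N)$, where $s(y)=N$. It gives $2L\ge\int_0^{\mathcal E}(\sqrt N-\sqrt{\bar s(y)})^2dy$. Let $\eta\to0$. ◀

**Proof of Theorem 5.** Dividing the data by $\sqrt v$ and replacing $(N,\lambda)$ by $(vN,v\lambda)$ preserves both (1) and the conclusion. So assume $v=1>v_0$.

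Round the coordinates of each sample independently and without bias to a fine grid. This preserves the mean and keeps the second moment at most $I$. It therefore suffices to treat distributions $D$ on a fixed countable set, with second moment at most $I$ and mean $\mu_D\in K$.

Let $\mathcal G$ be the set of maps from $\Omega$ to the closed unit ball. It is convex, and compact in the product topology. Each function
$$\Psi_D(f)=\log\mathbb E_{X\sim\Pi_D^N}\,e^{\lambda\|f(X)-\mu_D\|^2}-\Lambda(\mu_D)$$
is convex and continuous on $\mathcal G$. We need one $f$ with $\Psi_D(f)\le0$ for all $D$. By compactness, it is enough to treat finitely many distributions $D_w$. By the minimax theorem [17], it is then enough to show that $\min_f\mathbb E\,\Psi_{D_W}(f)\le0$ for each law of $W$.

Let $f$ attain this minimum. Define $Q_w$ to have density proportional to $e^{\lambda\|f(x)-\mu_w\|^2}$ with respect to $\Pi_{D_w}^N$. This is the setting above, with $B=e^{4\lambda}$.

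Under the resulting joint law, the gradient of the objective with respect to $f(x)$ is
$$2\lambda\,\mathbb P(X=x)\big(f(x)-\mathbb E[\mu\mid X=x]\big).$$
The posterior mean lies in the unit ball, so minimality forces $f(X)=\mathbb E[\mu\mid X]$ almost surely. The definition of $Q_w$ now gives
$$\mathbb E\,\Psi_{D_W}(f)=\lambda\mathcal E-L-\mathbb E_\pi\Lambda(\mu).$$

By Lemma 12,
$$\lambda\mathcal E-L\le\int_0^\infty\Big(\lambda-\tfrac12\big(\sqrt N-\sqrt{s(y)}\big)^2\Big)_+dy=\int_0^\infty\big|\{u\in[0,\lambda]:t(u)<s(y)\}\big|\,dy .$$
Since $M_\pi$ is nonincreasing, $t(u)<s(y)$ implies $M_\pi(t(u))>y$. The last integral is thus at most $\int_0^\lambda M_\pi(t(u))\,du$, and (1) completes the proof. ◀
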